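\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\Corr}{Corr}

\title{The Minimax Risk of Multi-Frequency Phase Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Zhao showed that $n$ phases observed in $K$ frequency channels can be estimated with mean squared error $O(K^{-2})$, provided the noise is sub-Gaussian of level $\sigma<c_0\sqrt{n/\log n}$. The channels may depend on each other arbitrarily. We determine the minimax risk in this model. As $n$ and $\rho=n/\sigma^2$ tend to infinity, it equals
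\[
\frac{1+o(1)}{2\rho K^2}+e^{-(3/4+o(1))\rho}
\]
uniformly in $K\ge2$. The first term gains a factor $\rho$ over their bound, and no logarithmic condition is needed. The second is an error floor that no number of channels can lower. An algorithm that reads only $O(\log K)$ channels attains both terms. For independent Gaussian channels the floor disappears, and we attain the exact asymptotic minimax risk, of order $1/(\rho K^3)$, at every noise level above the spectral threshold.
\end{abstract}

\section{Introduction}

\emph{Phase synchronization} \cite{Singer,Boumal} is the problem of recovering a vector $z=(e^{\iota\theta_1},\dots,e^{\iota\theta_n})^\top$, up to a global phase, from noisy versions of the products $z_i\bar z_j$. In its \emph{multi-frequency} form \cite{BCLS,PWBM,GZhao} the data are Hermitian matrices
\begin{equation}\label{eq:model}
H^{(k)}=z^k(z^k)^*+\sigma\Delta^{(k)},\qquad k=1,\dots,K,
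\end{equation}
where $z^k$ is an entrywise power. We call $\rho=n/\sigma^2$ the signal-to-noise ratio. An estimate $x$, always scaled to $\|x\|_2^2=n$, has loss
\[
\ell(x,z)=\min_{|a|=1}\frac1n\|x-az\|_2^2=2\bigl(1-\Corr(x,z)\bigr),\qquad \Corr(x,z)=\frac{|x^*z|}{n}.
\]

The higher channels are often computed from the first one. For this reason Gao and Zhao \cite{GZhao} assume nothing about the dependence between the sub-Gaussian Wigner matrices $\Delta^{(k)}$. Their main theorem concerns a periodogram algorithm, PPE-SPC, on the complete graph. It states that if $\sigma<c_0\sqrt{n/\log n}$ for a small constant $c_0$, and $K$ exceeds a constant, then with high probability
\begin{equation}\label{eq:old}
\ell(\hat x,z)\le C/K^2 .
\end{equation}
This bound does not improve as the noise decreases, it requires $\rho\gtrsim\log n$, and it has no accompanying lower bound.

In this paper we show that the minimax risk of the model is
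\begin{equation}\label{eq:new}
\frac{1+o(1)}{2\rho K^2}+\exp\Bigl(-\bigl(\tfrac34+o(1)\bigr)\rho\Bigr)
\qquad(n,\rho\to\infty,\ \text{uniformly in }K\ge2),
\end{equation}
and we give an efficient algorithm attaining it (Theorem~\ref{thm:main}). Three further results accompany this formula.
\begin{itemize}
\item The critical value of $c_0$ for a high-probability guarantee of the form \eqref{eq:old} is $\sqrt3/2$ (Corollary~\ref{cor:threshold}).
\item PPE-SPC itself has error $O(1/(\rho K^2))$ in the regime of \cite{GZhao} (Theorem~\ref{thm:ppe}).
\item For independent Gaussian channels the minimax risk is $(1+o(1))/(2\rho\sum_{k\le K}k^2)$ as $n,\rho K\to\infty$ with $\rho\ge\rho_0>1$. It too is attained efficiently (Theorem~\ref{thm:ind}).
\end{itemize}

\paragraph{Motivation}
A heuristic with one angle explains \eqref{eq:new}. Suppose we see $e^{\iota k\theta}$ plus $\CN(0,1/\rho)$ noise for each $k\le K$. Channel $K$ gives $\theta$ modulo $2\pi/K$ with variance about $1/(2\rho K^2)$. The ambiguity can be resolved by passing through the frequencies $1,2,4,\dots$, as long as each phase error is below $\pi/3$. The rays of argument $\pm\pi/3$ are at distance $\sqrt3/2$ from $1$, so each step fails with probability about $e^{-3\rho/4}$.

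One might hope to repair these failures with the unused channels. Suppose, however, that $e^{\iota\theta}$ is a cube root of unity. Each of its powers is then $1$, $e^{\iota\theta}$ or $e^{-\iota\theta}$, so for a suitable dependence the other channels add nothing to the first. The decision boundaries between cube roots are the same rays at $\pm\pi/3$. The doubling scheme therefore has the best possible exponent.

Carrying this over to \eqref{eq:model} takes three ingredients. We need sharp tails for single eigenvector entries when $\rho\ll\log n$, where some entries are entirely wrong. We need to match the unknown global phases of the channels to second order. Finally, we need a joint noise law under which $K$ channels are locally no more informative than the top one.

\paragraph{Notations}
We write $\iota=\sqrt{-1}$, $\one$ for the all-ones vector, $\mathbb I$ for an indicator and $\circ$ for the entrywise product. The map $\ph(w)=w/|w|$, with $\ph(0)=1$, acts entrywise, and $\arg$ takes values in $(-\pi,\pi]$. The norm $\|\cdot\|_{L^q}$ refers to random variables, and $Q$ is the standard normal upper tail. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

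\section{Related Work}

\paragraph{Phase synchronization}
Spectral, semidefinite and power methods for one channel are analyzed in \cite{Singer,BBS,Boumal,ZB}. C.~Gao and Zhang \cite{GZhang} proved that the Gaussian minimax risk for $K=1$ is $(1+o(1))/(2\rho)$, and Zhang \cite{Zhang} proved that the normalized leading eigenvector attains it. From \cite{GZhang} we borrow the reduction of the lower bound to pairs of vertices and the use of the van Trees inequality \cite{GL}. Our eigenvector analysis uses the leave-one-out method of \cite{ZB,AFWZ}. Exponential minimax rates are known for synchronization over finite groups \cite{GZdiscrete}. In \eqref{eq:new} such a term arises in a continuous problem.

\paragraph{Phase synchronization in multiple frequency channels}
The closest work is \cite{GZhao}, and we know of no later improvement of \eqref{eq:old}. Other theory mostly treats independent Gaussian channels with $\rho$ of constant order. It includes message passing \cite{PWBM}, the limiting mutual information for a fixed set of channels \cite{YWF}, and low-degree hardness for $\rho<1$, with $K$ fixed \cite{KBK} or $K=n^{o(1)}$ \cite{Li}. These results do not give the optimal error as $K$ grows.

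\paragraph{Estimating a single angle}
Unwrapping along doubling frequencies is an established technique in quantum phase estimation \cite{Higgins,KLY}. The tolerance $\pi/3$ and the accounting of errors by the first failed level can be found in \cite{BG}. We use both. The variance $K^{-3}$ for a single tone in white noise is classical \cite{RB}, and frequency errors of order $1/K$ times the size of a deterministic perturbation are also known \cite{FLL}. Our contribution is the analysis of the matrix problem with sharp constants, together with the lower bounds for dependent channels.

\section{Algorithm}\label{sec:alg}

We first recall PPE-SPC \cite{GZhao}. Let $u^{(k)}$ be a leading eigenvector of $H^{(k)}$ with $\|u^{(k)}\|_2^2=n$, and put $W^{(k)}=u^{(k)}(u^{(k)})^*$. For $i<j$ choose
\begin{equation}\label{eq:ppe}
\hat\theta_{ij}\in\operatorname*{argmax}_{\phi}\Bigl|\re\sum_{k=1}^KW^{(k)}_{ij}e^{-\iota k\phi}\Bigr|,
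\end{equation}
and set $\hat\theta_{ji}=-\hat\theta_{ij}$ and $\hat\theta_{ii}=0$. The output is $\ph(\hat u)$, where $\hat u$ is a leading eigenvector of $\widehat H=(e^{\iota\hat\theta_{ij}})$.

Our algorithm, \emph{dyadic unwrapping with spectral methods} (DU-SPC), works with vertices instead of pairs. It has two stages.

\subsection{Stage One: Spectral Synchronization}
Let $J=\lceil\log_2K\rceil$. Put $k_j=2^j$ for $0\le j<J$ and $k_J=K$, so that $q_j=k_j/k_{j-1}\in(1,2]$. We compute $y^{(j)}=\ph(u^{(k_j)})$ for these frequencies only. The vector $y^{(j)}$ estimates $z^{k_j}$ up to its own arbitrary global phase.

\subsection{Stage Two: Alignment and Unwrapping}
At level $j$ we rotate $y^{(j)}$ to agree with the $k_j$th power of the current estimate. Each coordinate of the estimate then moves to the nearest $k_j$th root of the corresponding rotated coordinate.

\begin{algorithm}[h]
\caption{Dyadic Unwrapping with Spectral Methods (DU-SPC)}
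\begin{algorithmic}
\STATE \textbf{Input:} $H^{(k_0)},\dots,H^{(k_J)}$
\STATE $y^{(j)}\gets\ph(u^{(k_j)})$ for $0\le j\le J$, and $x^{(0)}\gets y^{(0)}$
\FOR{$j=1$ \textbf{to} $J$}
\STATE $a_j\gets\ph\bigl((y^{(j)})^*(x^{(j-1)})^{k_j}\bigr)$
\STATE $x^{(j)}_i\gets x_i^{(j-1)}\exp\Bigl(\dfrac{\iota}{k_j}\arg\bigl[a_jy_i^{(j)}(x_i^{(j-1)})^{-k_j}\bigr]\Bigr)$ for $1\le i\le n$
\ENDFOR
\STATE \textbf{Output:} $\hat x=x^{(J)}$
\end{algorithmic}
\end{algorithm}

DU-SPC needs no knowledge of $\sigma$ or of the noise law. It costs $J+1$ eigenvector computations and $O(nJ)$ scalar operations. By comparison, PPE-SPC computes $K+1$ eigenvectors and $\binom n2$ periodograms.

\section{Analysis}

All proofs are in Appendix~\ref{app}. Like the main theorem of \cite{GZhao}, our results are stated for the complete graph.

\begin{assumption}\label{ass}
The data follow \eqref{eq:model} with $K\ge2$. Each $\Delta^{(k)}$ is Hermitian with zero diagonal. Its entries above the diagonal are independent and satisfy
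\[
\EE\exp\re\bigl(\bar t\,\Delta^{(k)}_{ij}\bigr)\le e^{|t|^2/4}\qquad(t\in\CC).
\]
The joint law of $\Delta^{(1)},\dots,\Delta^{(K)}$ is otherwise arbitrary.
\end{assumption}

We speak of the \emph{Gaussian case} when these entries are $\CN(0,1)$. After rescaling $\sigma$ by absolute constants, the noise class of \cite{GZhao} contains the Gaussian case and is contained in Assumption~\ref{ass}.

Two other models in \cite{GZhao} reduce to this one by Hoeffding's lemma, once the diagonal is reset to $1$. Random corruption with inlier probability $r$ gives $\sigma^2=2/r^2$ after division by $r$. Keeping each edge with probability $p$ replaces $\sigma^2$ by $(\sigma^2+1/2)/p^2$ after division by $p$. Our upper bounds apply to these models, but we do not claim that they are sharp there.

Define the minimax risk $\cR=\inf_{x}\sup\EE\,\ell(x,z)$, where the supremum runs over all $z$ and all noise laws in Assumption~\ref{ass}. Let $\cR_{\mathrm G}\le\cR$ be the same quantity in the Gaussian case. Put
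\[
E_k=\frac{\sigma}{n}\Delta^{(k)},\qquad \nu_k=\|E_k\|_\op,\qquad
\delta=10\sqrt{\frac1\rho+\frac1n},\qquad \cE_k=\{\nu_k\le\delta\}.
\]
Below, $n_0$ is a sufficiently large absolute constant, so that $n,\rho\ge n_0$ makes $\delta$ small. Define the phase errors $\eps_i^{(k)}\in(-\pi,\pi]$ by
\[
\ph(u_i^{(k)})=z_i^k\exp\iota\bigl(\gamma_k+\eps_i^{(k)}\bigr),\qquad \gamma_k=\arg\bigl((z^k)^*u^{(k)}\bigr).
\]
The first lemma describes a single channel.

\begin{lemma}\label{lem:eig}
There are absolute constants $C_1,C_2$ such that the following holds under Assumption~\ref{ass}, for $n,\rho\ge n_0$ and all $k,i$.
\begin{enumerate}
\item[(a)] $\PP(\cE_k^c)\le e^{-n-\rho}$. On $\cE_k$, both $\frac1n\sum_l(\eps_l^{(k)})^2$ and $\bigl|\frac1n\sum_l\eps_l^{(k)}\bigr|$ are at most $C_1\nu_k^2$.
\item[(b)] $\EE(\eps_i^{(k)})^2\le(1+C\delta)/(2\rho)$.
\item[(c)] There is a random variable $\xi_i^{(k)}$ with $\PP(|\xi_i^{(k)}|\ge t)\le4e^{-\rho t^2/4}$ for all $t>0$ such that, on $\cE_k$,
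\[
|e^{-\iota\gamma_k}u_i^{(k)}-z_i^k|+|\eps_i^{(k)}|\le C\bigl(\nu_k+|\xi_i^{(k)}|\bigr).
\]
\item[(d)] Let $\alpha=\pi/3-8C_1\delta^2$. Then $\PP\bigl(\cE_k^c\cup\{|\eps_i^{(k)}|\ge\alpha\}\bigr)\le C\Phi$, where
\begin{equation}\label{eq:Phi}
\Phi=\exp\Bigl(-\frac34\rho+\frac{C_2\rho}{n}\Bigr)\times
\begin{cases}\rho^{-1/2}&\text{in the Gaussian case,}\\ 1&\text{in general.}\end{cases}
\end{equation}
\end{enumerate}
\end{lemma}

By (a), the average phase error is of second order. This is why alignment does not affect the exponent $3/4$.

To follow the global phase through Stage Two, set
\[
\beta_0=\gamma_1,\qquad \eta_j=\arg\bigl(a_je^{\iota(\gamma_{k_j}-k_j\beta_{j-1})}\bigr),\qquad \beta_j=\beta_{j-1}+\eta_j/k_j .
\]
Say that vertex $i$ is \emph{on track at level $j$} if
\[
x_i^{(j)}=z_i\exp\iota\bigl(\beta_j+\eps_i^{(k_j)}/k_j\bigr).
\]
Every vertex is on track at level $0$. Put $f_j=0$ if $q_j=2$. Otherwise $j=J$, and we let $f_j$ be the fraction of vertices that are off track at level $j-1$. The next lemma is deterministic.

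\begin{lemma}\label{lem:track}
In the setting of Lemma~\ref{lem:eig}, let $1\le j\le J$ and let $i$ be on track at level $j-1$.
\begin{enumerate}
\item[(a)] The output satisfies $|\hat x_i-e^{\iota\beta_J}z_i|\le10\pi\,2^{-j}$.
\item[(b)] On $\cE_{k_{j-1}}\cap\cE_{k_j}$, vertex $i$ is on track at level $j$ if $|\eps_i^{(k_{j-1})}|$ and $|\eps_i^{(k_j)}|$ are both less than $\alpha-2\pi f_j/3$.
\end{enumerate}
\end{lemma}

A failure at level $j$ thus costs only $O(4^{-j})$, and summing over levels loses no factor depending on $K$. This leads to the main theorem.

\begin{theorem}\label{thm:main}
Let $n,\rho\ge n_0$ and $K\ge2$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}, with $\Phi$ as in \eqref{eq:Phi}, the output of DU-SPC satisfies
\[
\EE\,\ell(\hat x,z)\le\frac{1+C\delta}{2\rho K^2}+C\Phi .
\]
\item[(ii)] Conversely,
\[
\cR\ge\cR_{\mathrm G}\ge\max\Bigl\{\frac{1-1/n}{(1+C\rho^{-1/3})\,2\rho K^2},\ \ c\,\rho^{-1/2}e^{-3\rho/4}\Bigr\}.
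\]
\end{enumerate}
Consequently $\cR$ and $\cR_{\mathrm G}$ are bounded above and below by expressions of the form \eqref{eq:new}. If moreover $\sigma\ge1$, then $\cR_{\mathrm G}$ is within absolute constant factors of $\rho^{-1}K^{-2}+\rho^{-1/2}e^{-3\rho/4}$.
\end{theorem}

Additional channels therefore help until $K=e^{(3/8+o(1))\rho}$, after which the floor dominates. Each bound in (ii) comes from one jointly Gaussian noise law that is i.i.d.\ across edges and does not depend on $z$. Knowing the dependence would not help the statistician.

The floor also identifies the best constant in the noise condition of \cite{GZhao}.

\begin{corollary}\label{cor:threshold}
Fix $c_0>0$ and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Suppose $c_0<\sqrt3/2$, $\sigma\le c_0\sqrt{n/\log n}$ and $\log K\le n^{o(1)}$. Under Assumption~\ref{ass}, with probability $1-o(1)$, DU-SPC satisfies
\[
\ell(\hat x,z)\le\frac{C\sigma^2}{nK^2},\qquad
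\min_{|a|=1}\|\hat x-az\|_\infty\le\frac{C\sigma}{K}\sqrt{\frac{\log n}{n}} .
\]
\item[(ii)] Suppose $c_0>\sqrt3/2$ and $\sigma\ge c_0\sqrt{n/\log n}$. For every $K$ and every estimator $x$, there are a vector $z$ and a Gaussian noise law such that $\min_{|a|=1}\|x-az\|_\infty\ge1/3$ with probability $1-o(1)$. On that event $\ell(x,z)\ge1/(9n)$, so \eqref{eq:old} fails whenever $K/\sqrt n\to\infty$.
\end{enumerate}
\end{corollary}

We now return to PPE-SPC. The argument in \cite{GZhao} places the peak of the periodogram within $O(1/K)$ of the truth. The curvature of the Dirichlet kernel locates it more precisely.

\begin{lemma}\label{lem:peak}
Let $K\ge2$, $m>0$ and $w_1,\dots,w_K\in\CC$. Put $N(\phi)=\re\sum_k(w_k-m)e^{-\iota k\phi}$. If $\|N\|_\infty\le mK/20$, then every maximizer $\hat\phi\in(-\pi,\pi]$ of $|\re\sum_kw_ke^{-\iota k\phi}|$ satisfies
\[
|\hat\phi|\le\frac{24}{mK^3}\Bigl|\sum_kk\im w_k\Bigr| .
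\]
\end{lemma}

\begin{theorem}\label{thm:ppe}
Let Assumption~\ref{ass} hold with $n,\rho\ge n_0$, and let $x$ be either $\hat u$ or $\ph(\hat u)$ from PPE-SPC. Then
\[
\EE\,\ell(x,z)\le\frac{C}{\rho K^2}+Ce^{-c\rho},\qquad
\PP\Bigl(\Corr(x,z)\ge1-\frac{C\sigma^2}{nK^2}\Bigr)\ge1-Cn^2e^{-c\rho}-e^{-n}.
\]
\end{theorem}

For $\sigma<c_0\sqrt{n/\log n}$ with $c_0$ small, this improves \eqref{eq:old} by the factor $n/\sigma^2$, for the same algorithm and with a failure probability independent of $K$. Gao and Zhao suggested that their estimate could be improved by a factor $\sqrt n$. Theorem~\ref{thm:ppe} gives at least this much when $\sigma\le n^{1/4}$. When $\sigma\gg n^{1/4}$, Theorem~\ref{thm:main}(ii) shows that no estimator has worst-case risk $O(1/(\sqrt nK^2))$.

\section{Extension to Independent Channels}

Suppose now that the $\Delta^{(k)}$ in \eqref{eq:model} are independent GUE matrices, with $\CN(0,1)$ entries above the diagonal and $\mathcal N(0,1)$ entries on it. This is the model of \cite{PWBM,KBK,Li}, whose parameter $\lambda$ is $\sqrt\rho$. Let $\cR_{\mathrm{ind}}$ be its minimax risk, and put $S=\sum_{k\le K}k^2$.

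We start from one column of \eqref{eq:ppe} and take one Fisher scoring step, as in Le Cam's classical one-step construction:
\begin{equation}\label{eq:onestep}
x_i=e^{\iota\hat\theta_{i1}},\qquad
x_i^+=x_i\exp\Bigl(\frac{\iota}{nS}\sum_{k=1}^Kk\im\bigl[\bar x_i^k(H^{(k)}x^k)_i\bigr]\Bigr).
\end{equation}

\begin{theorem}\label{thm:ind}
For every $\rho_0>1$ there is a constant $C=C(\rho_0)$ such that, for $n\ge C$, $\rho\ge\rho_0$ and $K\ge2$,
\[
\frac{1-1/n}{(1+C(\rho S)^{-1/2})\,2\rho S}\le\cR_{\mathrm{ind}}
\le\sup_z\EE\,\ell(x^+,z)\le\frac{1+C(\rho K)^{-1/4}}{2\rho S}.
\]
In the same range PPE-SPC has risk at most $C/(\rho K^3)$.
\end{theorem}

Hence, as $n\to\infty$ and $\rho K\to\infty$ with $\rho\ge\rho_0$,
\[
\cR_{\mathrm{ind}}=(1+o(1))\,\frac{3\sigma^2}{nK(K+1)(2K+1)} .
\]
This includes every fixed $\rho>1$, where no single eigenvector is consistent. For $K=n^{o(1)}$ and fixed $\rho<1$, the low-degree conjecture rules out even weak recovery in polynomial time \cite{Li}. Comparing with \eqref{eq:new}, arbitrary dependence multiplies the first term by $S/K^2\sim K/3$ and adds the floor.

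\section{Conclusion}

We have found the minimax risk of multi-frequency phase synchronization under arbitrary dependence, with the exact constant in the polynomial term and the exact exponent in the floor. Logarithmically many channels suffice to attain it. For independent Gaussian channels we have found the exact asymptotic risk above the spectral threshold.

We have not determined the constant in front of the floor. Sharp versions for sparse observation graphs and for other compact groups also remain open.

\appendix
\section{Technical Proofs}\label{app}

\subsection{Standard Estimates}

For a unit vector $v$, Assumption~\ref{ass} gives $\EE\exp(t\,v^*\Delta^{(k)}v)\le e^{t^2/2}$ for real $t$. The same holds for the GUE. Integrating over a Gaussian $t$ gives $\EE\exp((v^*\Delta^{(k)}v)^2/4)\le\sqrt2$. The unit sphere of $\CC^n$ has a $1/4$-net with at most $81^n$ points, and $\|\Delta^{(k)}\|_\op\le2\max|v^*\Delta^{(k)}v|$ over this net. Since $\|\Delta^{(k)}\|_\op^2=n\rho\nu_k^2$,
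\begin{equation}\label{eq:norm}
\EE\exp(n\rho\nu_k^2/16)\le e^{5n}.
\end{equation}
Hence $\PP(\cE_k^c)\le e^{-n-\rho}$, $\PP(\nu_k^2>96/\rho)\le e^{-n}$ and $\|\nu_k\|_{L^q}\le C_q\rho^{-1/2}$.

For $\|x\|_2^2=n$ we have $\|xx^*-zz^*\|_\Fr^2=2n^2(1-\Corr(x,z)^2)$. Also $|\ph(w)-a|\le2|w-a|$ when $|a|=1$. Therefore
\begin{equation}\label{eq:loss}
\frac{\|xx^*-zz^*\|_\Fr^2}{2n^2}\le\ell(x,z)\le\frac{\|xx^*-zz^*\|_\Fr^2}{n^2},\qquad \ell(\ph(x),z)\le4\ell(x,z).
\end{equation}
Let $x$ be a leading eigenvector of a Hermitian matrix $zz^*+P$. Comparing the quadratic form at $x$ and $z$ gives $\frac12\|xx^*-zz^*\|_\Fr^2\le\operatorname{tr}[P(xx^*-zz^*)]$. As $xx^*-zz^*$ has rank at most two,
\begin{equation}\label{eq:pert}
\|xx^*-zz^*\|_\Fr^2\le8\|P\|_\op^2 .
\end{equation}
Finally, for all $w\in\CC$, whatever value is assigned to $\arg0$,
\begin{equation}\label{eq:arg}
|\arg(1+w)|\le\pi|w|,\qquad|\arg(1+w)-\im w|\le C|w|^2 .
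\end{equation}

\subsection{Proof of Lemma~\ref{lem:eig}}

Drop the index $k$. Conjugation by a diagonal unitary matrix preserves Assumption~\ref{ass} and the Gaussian case. We may therefore take $z=\one$ and $\gamma=0$, so that $H/n=\one\one^*/n+E$.

On $\cE$ the top eigenvalue $\mu$ of $H/n$ is simple and $|\mu-1|\le\nu$. Since $\mu>\nu$, the vector $u$ is not orthogonal to $\one$. Let $v$ be its positive multiple with $\one^*v=n$. Then
\begin{equation}\label{eq:eigen}
\mu v=\one+Ev .
\end{equation}
Projecting onto $\one^\perp$ gives $\mu\|v-\one\|_2\le\nu\|v\|_2$. Together with $\|v\|_2^2=n+\|v-\one\|_2^2$, this yields
\begin{equation}\label{eq:vnorm}
\|v-\one\|_2\le2\nu\sqrt n,\qquad n\le\|v\|_2^2\le n(1+4\nu^2).
\end{equation}
We have $\eps_l=\arg v_l$ and $\sum_l\im v_l=0$. So (a) follows from \eqref{eq:norm}, \eqref{eq:arg} and \eqref{eq:vnorm}.

\emph{Leaving out one vertex.}
Let $e_i$ be the $i$th basis vector and $b=Ee_i$. Then $b_i=0$ and $\|b\|_2\le\nu$. The matrix $E'=E-be_i^*-e_ib^*$ is independent of $b$, and $\|E'\|_\op\le\nu$. If $\|E'\|_\op\le\delta$, define $\mu',v'$ from $E'$ as above and put $\xi=b^*v'$. Otherwise put $\xi=0$.

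Let $s^2=(1+4\delta^2)/\rho$. Conditioning on $E'$ and applying \eqref{eq:vnorm} to $v'$ gives $\EE\exp\re(\bar t\xi)\le e^{s^2|t|^2/4}$. Hence $\EE(\im\xi)^2\le s^2/2$ and, for $|a|=1$ and $t>0$,
\begin{equation}\label{eq:xi}
\PP(\re(\bar a\xi)\ge t)\le e^{-t^2/s^2},\qquad
\PP(|\xi|\ge t)\le4e^{-t^2/(2s^2)}\le4e^{-\rho t^2/4}.
\end{equation}
In the Gaussian case $\xi$ is conditionally circular Gaussian, and the first bound improves to $Q(\sqrt2t/s)\le(s/t)e^{-t^2/s^2}$.

Work on $\cE$ and put $d=v-v'$. Then $\one^*d=0$, and the $i$th coordinate of \eqref{eq:eigen} for $E'$ reads $v_i'=1/\mu'$. Subtracting the two versions of \eqref{eq:eigen} gives
\[
\mu d+(\mu-\mu')v'=g+\xi e_i,\qquad g=Ed+b/\mu',\qquad\|g\|_2\le\delta(\|d\|_2+2).
\]
Multiplying by $\one^*$ shows that $n|\mu-\mu'|\le\sqrt n\|g\|_2+|\xi|$. Since $\|v'\|_2\le2\sqrt n$,
\[
\|\mu d-\xi e_i\|_2\le3\|g\|_2+2|\xi|/\sqrt n\le3\delta\|d\|_2+6\delta+\delta|\xi| .
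\]
This implies first that $\|d\|_2\le C(1+|\xi|)$, and then that $\|\mu d-\xi e_i\|_2\le C\delta(1+|\xi|)$. Because $b_i=0$, we have $b^*d=b^*(\mu d-\xi e_i)/\mu$. The $i$th coordinate of \eqref{eq:eigen} thus becomes
\begin{equation}\label{eq:expansion}
\mu v_i=1+\xi+r,\qquad|r|=|b^*d|\le C\nu\delta(1+|\xi|).
\end{equation}

\emph{Parts (b) and (c).}
By \eqref{eq:vnorm}, $u_i=(1+O(\nu))\mu v_i$. So \eqref{eq:arg}, \eqref{eq:xi} and \eqref{eq:expansion} give (c). On $\cE$ they also give
\[
|\eps_i|\le|\im\xi|+C(\delta\nu+\delta|\xi|+|\xi|^2).
\]
The first term has $L^2$ norm at most $s/\sqrt2$, and the second at most $C\delta\rho^{-1/2}$. The event $\cE^c$ contributes at most $\pi^2e^{-\rho}\le C\delta/\rho$ to $\EE\eps_i^2$. This proves (b).

\emph{Part (d).}
On $\cE$, if $\pm\eps_i\ge\alpha$ then $\pm\im[e^{\mp\iota\alpha}(1+\xi+r)]\ge0$. So either $|\xi|\ge2$, which has probability at most $4e^{-\rho}$, or
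\[
\pm\im(e^{\mp\iota\alpha}\xi)\ge\sin\alpha-|r|\ge t:=\sqrt3/2-C\delta^2 .
\]
Here $t^2/s^2\ge\rho(3/4-C\delta^2)$ and $\rho\delta^2=100(1+\rho/n)$. Apply \eqref{eq:xi}, or its Gaussian improvement, to both signs. Since $e^{-\rho}\le C\Phi$, part (d) follows. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

At level $j-1$ the angle between $x_i^{(j-1)}$ and $e^{\iota\beta_{j-1}}z_i$ is at most $\pi/k_{j-1}=2\pi2^{-j}$. At each level $l\ge j$, both points move by an angle at most $\pi/k_l\le2\pi2^{-l}$. Summing proves (a).

For (b), the update gives $(x^{(l)})^{k_l}=a_ly^{(l)}$, with $a_0=1$. By the definition of $\beta_l$, every vertex $h$, on track or not, satisfies
\[
(x_h^{(l)})^{k_l}=z_h^{k_l}\exp\iota\bigl(k_l\beta_l+\eps_h^{(k_l)}\bigr).
\]
Put
\[
\zeta_h=e^{\iota(\gamma_{k_j}-k_j\beta_{j-1})}\,\bar y_h^{(j)}(x_h^{(j-1)})^{k_j},\qquad
\psi_h=q_j\eps_h^{(k_{j-1})}-\eps_h^{(k_j)} .
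\]
If $h$ is on track at level $j-1$, then $\zeta_h=e^{\iota\psi_h}$. If $q_j=2$, the same holds for every $h$, by squaring the identity above with $l=j-1$. So it fails for at most a fraction $f_j$ of the vertices.

By Lemma~\ref{lem:eig}(a), $|\frac1n\sum_h\psi_h|\le3C_1\delta^2$ and $\frac1n\sum_h\psi_h^2\le9C_1\delta^2$. Using $|e^{\iota\psi}-1-\iota\psi|\le\psi^2/2$, we get
\[
\Bigl|\frac1n\sum_h\zeta_h-1\Bigr|\le\frac{15}2C_1\delta^2+2f_j .
\]
The number $\eta_j$ is the argument of this average, so \eqref{eq:arg} gives $|\eta_j|\le24C_1\delta^2+2\pi f_j$. The hypothesis gives $|\psi_i|<3\alpha-2\pi f_j$. Hence $|\eta_j-\psi_i|<\pi$.

The argument computed in the update of vertex $i$ is therefore $\arg(e^{\iota\eta_j}\bar\zeta_i)=\eta_j-\psi_i$. Thus
\[
x_i^{(j)}=z_i\exp\iota\Bigl(\beta_{j-1}+\frac{\eps_i^{(k_{j-1})}}{k_{j-1}}+\frac{\eta_j-\psi_i}{k_j}\Bigr)
=z_i\exp\iota\Bigl(\beta_j+\frac{\eps_i^{(k_j)}}{k_j}\Bigr),
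\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bound.}
Let $F_{i,j}$ be the event that $j$ is the first level at which $i$ is off track. By Lemma~\ref{lem:track}(a),
\begin{equation}\label{eq:levels}
\EE|\hat x_i-e^{\iota\beta_J}z_i|^2\le\frac{\EE(\eps_i^{(K)})^2}{K^2}+C\sum_{j=1}^J4^{-j}\PP(F_{i,j}).
\end{equation}
For $j<J$ we have $f_j=0$, so Lemmas~\ref{lem:track}(b) and~\ref{lem:eig}(d) give $\PP(F_{i,j})\le C\Phi$. This is a union bound over two channels and needs no independence.

It follows that $\EE f_J\le CJ\Phi$, and so $\PP(f_J>1/8)\le CJ\Phi$. If $f_J\le1/8$, the threshold in Lemma~\ref{lem:track}(b) is at least $\pi/5$. By Lemma~\ref{lem:eig}(a) and (c), we conclude that $\PP(F_{i,J})\le CJ\Phi+Ce^{-c\rho}$. Since $4^{-J}\le K^{-2}$,
\[
4^{-J}\PP(F_{i,J})\le C\Phi+C\delta/(\rho K^2).
\]
Insert these bounds and Lemma~\ref{lem:eig}(b) into \eqref{eq:levels}, and average over $i$. This proves (i).

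\emph{Lower bound, first term.}
Let $\Sigma$ be a positive definite $K\times K$ matrix with unit diagonal. Draw the vectors $(\Delta_{ij}^{(k)})_{k\le K}$, $i<j$, independently from the circular law $\CN(0,\Sigma)$. This belongs to the Gaussian case. The Fisher information of one edge about its angle difference $t$ is
\[
2\sigma^{-2}\,w(t)^*\Sigma^{-1}w(t),\qquad w(t)=(ke^{\iota kt})_{k\le K}.
\]
Fix $0<h\le1/2$ and let $V=\max_{|t|\le2h}w(t)^*\Sigma^{-1}w(t)$. Draw the $\theta_i$ independently from the density $h^{-1}\cos^2(\pi t/(2h))$ on $[-h,h]$, whose Fisher information is $\pi^2/h^2$.

Fix an estimator $x$ and a pair $i\ne j$. Put $T=\im(x_i\bar x_j)$, $\psi=\sin(\theta_i-\theta_j)$ and $D=\partial_{\theta_i}-\partial_{\theta_j}$. Let $p$ be the joint density of the angles and the data. Integration by parts gives
\[
\EE[(T-\psi)D\log p]=\EE D\psi\ge2\cos2h .
\]
Along $D$, one angle difference changes at rate $2$ and $2(n-2)$ others at rate $1$. Hence $\EE(D\log p)^2\le4\rho V+2\pi^2/h^2$. Cauchy--Schwarz now gives the van Trees bound
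\[
\EE|x_i\bar x_j-z_i\bar z_j|^2\ge\EE(T-\psi)^2\ge\frac{2\cos^22h}{2\rho V+\pi^2/h^2}.
\]
Summing over pairs in \eqref{eq:loss},
\begin{equation}\label{eq:vt}
\EE\,\ell(x,z)\ge\frac{(1-1/n)\cos^22h}{2\rho V+\pi^2/h^2}.
\end{equation}

It remains to choose $\Sigma$ so that $V$ is close to $K^2$. Let $\tau=\rho^{-1/3}$ and $h=\tau/(2K)$, and define
\[
b_m=\bigl((k/K)^{m+1}\bigr)_{k\le K},\qquad B=\sum_{m\ge0}\frac{\tau^m}{m!}b_mb_m^\top .
\]
The diagonal entries of $B$ are at most $e^\tau$. We can therefore add a positive diagonal matrix to $e^{-2\tau}B$ to obtain a positive definite $\Sigma$ with unit diagonal. Taylor expansion gives $w(t)=K\sum_m(\iota Kt)^mb_m/m!$. For $|t|\le2h$ and $y\in\CC^K$, Cauchy--Schwarz yields
\[
|y^*w(t)|^2\le K^2\Bigl(\sum_m\frac{\tau^m}{m!}|y^*b_m|\Bigr)^2\le K^2e^\tau y^*By\le K^2e^{3\tau}y^*\Sigma y .
\]
Taking $y=\Sigma^{-1}w(t)$ shows that $V\le K^2e^{3\tau}$. The right side of \eqref{eq:vt} is then at least
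\[
\frac{(1-1/n)\cos^2\tau}{2\rho K^2(e^{3\tau}+2\pi^2\tau)},
\]
which gives the first bound in (ii).

\emph{Lower bound, second term.}
Let $\omega=e^{2\pi\iota/3}$ and draw $z$ uniformly from $\{1,\omega,\omega^2\}^n$. Take independent Gaussian noise matrices $\Delta,\Delta'$, and set
\begin{equation}\label{eq:cube}
\Delta^{(k)}=\Delta,\ \overline\Delta,\ \Delta'\qquad\text{for }k\equiv1,\ 2,\ 0\pmod3,\text{ respectively.}
\end{equation}
Each $H^{(k)}$ then equals $H^{(1)}$, its entrywise conjugate, or $\one\one^*+\sigma\Delta'$. Thus $H^{(1)}$ is sufficient for $z$.

Fix $i\ne j$ and reveal all $z_l$ with $l\ne i$. A sufficient statistic for $z_i$ is
\[
\frac1{n-1}\sum_{l\ne i}H^{(1)}_{il}z_l\sim\CN\Bigl(z_i,\frac{\sigma^2}{n-1}\Bigr).
\]
Any two candidates for $z_i$ are $\sqrt3$ apart. By the Gaussian two-point testing bound, the error probabilities of any rule under these two candidates sum to at least $2Q(\sqrt{3(n-1)/2}/\sigma)\ge2Q(\sqrt{3\rho/2})$. So every rule errs with average probability at least $Q(\sqrt{3\rho/2})$.

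Apply this to the rule that rounds $x_i\bar x_jz_j$ to the nearest cube root of unity. When it errs, $|x_i\bar x_j-z_i\bar z_j|^2\ge3/4$. By \eqref{eq:loss},
\[
\EE\,\ell(x,z)\ge\tfrac3{16}Q\bigl(\sqrt{3\rho/2}\bigr)\ge c\rho^{-1/2}e^{-3\rho/4}.
\]

\emph{Consequences.}
The inequality $\max(a,b)\ge(1-1/\rho)a+b/\rho$ turns (ii) into a lower bound of the form \eqref{eq:new}, and (i) is already of that form. If $\sigma\ge1$ then $\rho/n\le1$, so $\Phi\le C\rho^{-1/2}e^{-3\rho/4}$ in the Gaussian case. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

(i) Here $\Phi\le n^{-3/(4c_0^2)+o(1)}$, so $n(J+1)\Phi\to0$. By Lemma~\ref{lem:eig}(d), with probability $1-o(1)$ all the events $\cE_{k_j}$ hold and all $|\eps_i^{(k_j)}|$ are less than $\alpha$. Induction with Lemma~\ref{lem:track}(b) then shows that every $f_j$ vanishes and every vertex stays on track. Hence $|\hat x_i-e^{\iota\beta_J}z_i|\le|\eps_i^{(K)}|/K$ for all $i$. With probability $1-o(1)$ we also have $\nu_K^2\le96/\rho$ and $\max_i|\xi_i^{(K)}|\le3\sqrt{\log n/\rho}$. Both claims follow from Lemma~\ref{lem:eig}(a) and (c).

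(ii) Use the uniform prior on cube roots and the noise \eqref{eq:cube}. If $\|x-az\|_\infty<1/3$ with $|a|=1$, then $|x_i\bar x_1-z_i\bar z_1|<7/9<\sqrt3/2$ for all $i$. Rounding then recovers $z$ up to a global phase. Under the uniform prior, maximum likelihood maximizes the probability of such recovery. It therefore suffices to show that, with probability $1-o(1)$, changing one coordinate of $z$ strictly increases the likelihood.

By symmetry take $z=\one$. Replacing $z_i$ by $\omega$ changes the log-likelihood by a positive multiple of $\re[(\bar\omega-1)\sum_{l\ne i}H^{(1)}_{il}]$. This is positive exactly when
\[
X_i:=\frac{\sum_{l\ne i}\re[(\bar\omega-1)\Delta_{il}]}{\sqrt{3(n-1)/2}}>\frac{\sqrt{3(n-1)/2}}{\sigma}.
\]
The $X_i$ are jointly Gaussian with mean zero and unit variance. Two of them share one edge, whose summands have covariance $\frac12\re(\bar\omega-1)^2=3/4$. Their correlation is thus $r=1/(2(n-1))$.

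So $(X_i)$ has the law of $(\sqrt r\,G_0+\sqrt{1-r}\,G_i)$ with $G_0,\dots,G_n$ independent standard normals. It follows that $\max_iX_i/\sqrt{2\log n}\to1$ in probability. The threshold above is at most $\sqrt{3\log n/(2c_0^2)}$, and $3/(2c_0^2)<2$. \qed

\subsection{Proof of Lemma~\ref{lem:peak}}

By scaling take $m=1$. The objective is $|F|$, where $F=D+N$ and
\[
D(\phi)=\sum_{k\le K}\cos k\phi=\frac{\sin((K+1/2)\phi)}{2\sin(\phi/2)}-\frac12 .
\]
For $\pi/K\le|\phi|\le\pi$ we have $|D|\le(K+1)/2\le3K/4$. For $|\phi|\le\pi/K$ we have $D\ge\sum_k\cos(k\pi/K)=-1$. Since $F(0)\ge19K/20$ and $|N|\le K/20$, it follows that $|\hat\phi|\le\pi/K$ and $F(\hat\phi)\ge F(0)$.

Now use $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$, and Bernstein's inequality $\|N''\|_\infty\le K^2\|N\|_\infty$ for trigonometric polynomials of degree $K$. They give
\[
\frac{K^3\hat\phi^2}{15}\le K-D(\hat\phi)\le N(\hat\phi)-N(0)\le|N'(0)||\hat\phi|+\frac{K^3\hat\phi^2}{40}.
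\]
The claim follows because $N'(0)=\sum_kk\im w_k$. \qed

\subsection{Proof of Theorem~\ref{thm:ppe}}

Let $\phi_{ij}\in(-\pi,\pi]$ represent $\hat\theta_{ij}-\theta_i+\theta_j$. Applying \eqref{eq:loss} and \eqref{eq:pert} to $\widehat H$ gives
\begin{equation}\label{eq:step3}
\ell(x,z)\le\frac{32}{n^2}\sum_{i\ne j}\phi_{ij}^2 .
\end{equation}
Fix $i\ne j$ and put $w_k=W_{ij}^{(k)}\bar z_i^kz_j^k$. Let $\mathcal B_{ij}$ be the event $\frac1K\sum_k|w_k-1|>1/20$. On this event, the terms larger than $1/40$ contribute more than $1/40$ to the average. By Markov's inequality,
\[
\PP(\mathcal B_{ij})\le40\max_k\EE\bigl[|w_k-1|\,\mathbb I\{|w_k-1|>1/40\}\bigr].
\]
The event $\cE_k^c$ contributes at most $(n+1)e^{-n-\rho}$ to this expectation. On $\cE_k$, Lemma~\ref{lem:eig}(c) gives
\[
|w_k-1|\le\bigl(1+C\delta+C|\xi_i^{(k)}|\bigr)\bigl(1+C\delta+C|\xi_j^{(k)}|\bigr)-1 .
\]
The right side is bounded in $L^2$, and it exceeds $1/40$ only if $|\xi_i^{(k)}|$ or $|\xi_j^{(k)}|$ exceeds a positive constant. By Cauchy--Schwarz, $\PP(\mathcal B_{ij})\le Ce^{-c\rho}$.

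Outside $\mathcal B_{ij}$, Lemma~\ref{lem:peak} with $m=1$ gives $\phi_{ij}^2\le CK^{-3}\sum_k|w_k-1|^2$. By \eqref{eq:pert}, the sum of $|w_k-1|^2$ over all pairs is at most $8n^2\nu_k^2$. Hence
\[
\ell(x,z)\le\frac{C}{K^2}\cdot\frac1K\sum_k\nu_k^2+\frac{C}{n^2}\sum_{i\ne j}\mathbb I_{\mathcal B_{ij}} .
\]
Taking expectations proves the first claim. By convexity, \eqref{eq:norm} remains true with $\nu_k^2$ replaced by $\frac1K\sum_k\nu_k^2$. This average is therefore at most $96/\rho$ with probability at least $1-e^{-n}$. A union bound over the events $\mathcal B_{ij}$ proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:ind}}

The diagonal carries no information about $z$. The lower bound is therefore \eqref{eq:vt} with $\Sigma=I$, $V=S$ and $h=\frac12(\rho S)^{-1/4}$.

For the upper bounds we may take $z=\one$, by unitary invariance. Constants may now depend on $\rho_0$. Put
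\[
\kappa=(\rho K)^{-1/2},\qquad s=\kappa/K,\qquad\text{so that}\quad K\le\kappa^{-2},\quad\kappa^3\le s,\quad s^2\le1/(\rho S).
\]

\emph{Step 1: one channel.}
Let $M=\Corr(u,\one)^2$ for the leading eigenvector $u$ of one channel. By invariance under unitary maps fixing $\one$, we may write $u=\sqrt M\,\one+\sqrt{n(1-M)}\,g$ up to a global phase. Here $g$ is uniform on the unit sphere of $\one^\perp$, so $\|\sqrt ng_i\|_{L^q}\le C_q$. By \eqref{eq:pert}, $1-M\le4\nu^2$. Hence, for every $q$,
\[
\|u_i-1\|_{L^q}\le C_q\rho^{-1/2},\qquad\|u_i\bar u_j-1\|_{L^q}\le C_q\rho^{-1/2}.
\]
Since $\sum_{i,j}u_i\bar u_j=n^2M$, exchangeability gives $m:=\EE u_i\bar u_j=(n\EE M-1)/(n-1)$ for $i\ne j$.

We use the following result of \cite{BGN}. For fixed $\lambda>1$, a unit vector $v$ and a GUE matrix $\Delta$, the squared overlap of $v$ with the top unit eigenvector of $\lambda vv^*+\Delta/\sqrt n$ tends to $1-\lambda^{-2}$ almost surely. This squared overlap is nondecreasing in $\lambda$, being the derivative of the top eigenvalue, which is convex in $\lambda$. Our $M$ is the case $\lambda=\sqrt\rho$. Hence $m\ge c>0$ for all $\rho\ge\rho_0$ and $n\ge C$.

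\emph{Step 2: the periodogram.}
Fix $i\ne j$ and apply Lemma~\ref{lem:peak} to $w_k=W^{(k)}_{ij}$. The variables $w_k-m$ are independent and centered, and $m$ is real. For $q\ge2$ and fixed $\phi$, the Marcinkiewicz--Zygmund inequality gives
\[
\|N(\phi)\|_{L^q}\le C_qK\kappa,\qquad\Bigl\|\sum_kk\im w_k\Bigr\|_{L^q}\le C_qK^3s .
\]
By Bernstein's inequality, $\|N\|_\infty$ is at most twice the maximum of $|N|$ over $7K$ equally spaced points. Markov's inequality with exponent $3q+2$ therefore gives
\[
\PP(\|N\|_\infty>mK/20)\le C_qK\kappa^{3q+2}\le C_qs^q .
\]
Define $\phi_{ij}$ as in the previous proof. Since $|\phi_{ij}|\le\pi$, Lemma~\ref{lem:peak} yields
\begin{equation}\label{eq:moments}
\|\phi_{ij}\|_{L^q}\le C_qs .
\end{equation}
With \eqref{eq:step3}, this proves the claim about PPE-SPC.

\emph{Step 3: the scoring step.}
Write $x_i=e^{\iota d_i}$ with $d_i=\phi_{i1}$, and let $d_0=\frac1n\sum_{i\ge1}d_i$. By \eqref{eq:onestep}, $x_i^+=e^{\iota d_i^+}$, where
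\begin{equation}\label{eq:dplus}
d_i^+=d_i+\frac1{nS}\sum_{k,j}k\sin\bigl(k(d_j-d_i)\bigr)+\frac1S\sum_kk\im\bigl(\bar x^k\circ E_kx^k\bigr)_i .
\end{equation}
For a random vector $y$, define the seminorm
\[
\|y\|_\star=\Bigl(\frac1n\sum_i\EE\bigl[|y_i|^2\,\mathbb I\{K|d_i|\le\sqrt\kappa\}\bigr]\Bigr)^{1/2}.
\]
Products of $d$ and the noise will be bounded by H\"older's inequality, so their dependence does not matter.

The first two terms of \eqref{eq:dplus} sum to $d_0+O(K^2n^{-1}\sum_j|d_j-d_i|^3)$. By \eqref{eq:moments}, the remainder has seminorm at most $CK^2s^3=C\kappa^2s$.

For the last term write $p_k=x^k-\one=\iota kd+r_k$. Then $|p_{k,i}|\le K|d_i|$ and $|r_{k,i}|\le K^2d_i^2/2$, and
\[
\bar x^k\circ E_kx^k=E_k\one+\iota k\,(E_kd-d\circ E_k\one)+\bigl(E_kr_k+\bar r_k\circ E_k\one+\bar p_k\circ E_kp_k\bigr).
\]
We bound the contributions of these three summands to \eqref{eq:dplus}.
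\begin{itemize}
\item The variables $\im(E_k\one)_i$, $k\le K$, are independent and centered, with variance at most $1/(2\rho)$. The first contribution has seminorm at most $(2\rho S)^{-1/2}$.
\item The second contribution is $\re(Gd-d\circ G\one)$, where $G=S^{-1}\sum_kk^2E_k$. The matrix $G$ has the law of $E_1$ multiplied by $(\sum_kk^4)^{1/2}/S\le\sqrt{3/K}$. So $\|G\|_\op$ and each $(G\one)_i$ have $L^4$ norm at most $C\kappa$, and the seminorm is at most $C\kappa s$.
\item By \eqref{eq:moments}, $E_kr_k$ and $\bar r_k\circ E_k\one$ have seminorm at most $C\kappa^2$. The indicator in the seminorm gives $\|\bar p_k\circ E_kp_k\|_\star\le\sqrt\kappa\,\|E_kp_k\|_\star\le C\kappa^{3/2}$. Since $\sum_kk/S\le2/K$, the third contribution has seminorm at most $C\sqrt\kappa\,s$.
\end{itemize}
Thus $\|d^+-d_0\one\|_\star\le(2\rho S)^{-1/2}+C\sqrt\kappa\,s$.

Finally, \eqref{eq:moments} with $q=14$ gives $\PP(K|d_i|>\sqrt\kappa)\le C\kappa^7\le C\kappa s^2$. Since $|x_i^+-e^{\iota d_0}|\le\min(2,|d_i^+-d_0|)$,
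\[
\EE\,\ell(x^+,z)\le\|d^+-d_0\one\|_\star^2+C\kappa s^2\le\frac{1+C\sqrt\kappa}{2\rho S}.
\]
This is the stated upper bound. \qed

\end{document}
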